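\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\rmed}{r_{\mathrm{med}}}
\newcommand{\rhi}{r_{\mathrm{hi}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Break-Even Bed Shares for an Ambulance Offload Zone\\
under Arbitrary Source-Independent Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offload zone can make ambulance ramping worse if its patients lose beds to
walk-ins, and a bed share of 35\% has been suggested as the break-even point.
This work determines when a zone is certain to do no harm. Each eligible
patient arrives by ambulance independently with probability $p$, and a
contested bed goes to an ambulance patient with probability $\theta$. The
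arrival and admission epochs are arbitrary, provided that they depend neither
on the patients' sources nor on who is selected. The break-even size is the
least zone size for which expected ramping never exceeds that under first-in,
first-out admission with no zone. It is shown to be zero if
$\theta\ge\max(p,\half)$, and infinite if $\theta<p$ or $\theta=p<\half$. For
$p<\theta<\half$, it is determined up to absolute constant factors by a
closed-form expression, and an algebraic sufficient condition is given.
Neither a steady state nor exponential treatment times are required.
\end{abstract}

\section{Introduction}

Ambulance ramping occurs when crews have to stay with their patients outside a
full emergency department (ED). An offload zone (OZ) is a staffed area in which
suitable patients can wait for a bed, so that their ambulances can return to
service. The literature is surveyed by Li et al.~\cite{Li}, and a Markovian
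model of a regional service is analysed by Almehdawe et al.~\cite{AJH}.

Zuk and Kirszenblat~\cite{ZK} computed the effect of an OZ in a Markovian
non-preemptive priority queue. In their model, patients of equal acuity are
admitted first-in, first-out (FIFO), whatever their source, so the OZ can only
help. In practice, opening an OZ can also change the order of admission, with
staff favouring the waiting room once the ambulance has left
\cite{Carter,Laan}. Using a Markov chain model, Laan et al.~\cite{Laan} found
that an OZ can then increase ramping. Their study suggests that OZ patients
should receive at least 35\% of the beds for which they compete. The extension
to such effects is posed as an open problem in \cite{ZK}, where the steady-state
assumption is also identified as the main limitation of existing models.

Here we ask for a guarantee that does not depend on the load, the daily arrival
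profile, the number of beds or the treatment-time distribution. Let $p$ be the
fraction of OZ-eligible patients who arrive by ambulance, let $q\equiv1-p$, and
let $\theta$ be the probability that a contested bed goes to an ambulance
patient. We assume that sources are independent, and that neither the sources
nor the selections affect the times at which patients arrive and are admitted.
We seek the least OZ size $M^*$ for which expected ramping, in every such ED and
at every time, is no greater than under FIFO with no OZ.

There are three regimes (Theorem~\ref{Main}). If $\theta\ge\max(p,\half)$, then
$M^*=0$. If $\theta<p$ or $\theta=p<\half$, then no finite OZ is enough. If
$p<\theta<\half$, then $M^*$ is within absolute constant factors of $1+\Lambda$,
where
\begin{equation}
\Lambda\equiv\frac{(q-p)\ln(q/p)}{\gamma}\,,\qquad
\gamma\equiv\ln\frac{q\theta}{p(1-\theta)}\,.
\label{Lambda}
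\end{equation}
Hence no fixed percentage short of strict priority works for every patient mix.
The proportional share $\theta=p$ works for every OZ size when ambulance
patients are in the majority, and for none when they are in the minority. Our
benchmark is the FIFO system of \cite{ZK}, so these results do not contradict
the 35\% figure, which belongs to a particular model and parameter set.

The selection rule is known as probabilistic priority \cite{JTK}, and is a
randomized form of generalized processor sharing \cite{PG}. For two classes with
Poisson arrivals and exponential service, steady-state solutions follow from the
work of Fayolle and Iasnogorodski~\cite{FI} and Guillemin and
Pinchon~\cite{GP}. Heavy-traffic limits are studied by Ramanan and
Reiman~\cite{RR}. These results concern specific traffic models or limits. We
fix an arbitrary path of the total queue and treat the ambulance queue as a walk
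reflected in a moving interval, a device studied in continuous time by Burdzy
et al.~\cite{BKR}. The other standard tools that we use are Lindley's recursion
\cite{Lindley}, a derivative formula of Russo's type \cite{Russo}, and the
Efron--Stein and Hoeffding inequalities \cite{BLM}.

The principal restriction is source independence. It excludes abandonment,
source-dependent treatment times within the eligible level, and feedback from
ramping to the arrival rate. All three are also absent from \cite{ZK}.

The model is set out in Section~\ref{Model}. In Section~\ref{Length}, we compare
the ambulance queue with its FIFO counterpart path by path, and in
Section~\ref{Mean} we obtain sharper comparisons of the means.
Section~\ref{Standing} supplies the lower bounds. The main theorem and its
numerical consequences appear in Section~\ref{Results}, and open questions in
Section~\ref{Concl}. Three technical proofs are placed in the appendices.

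\section{Queueing Model}
\label{Model}

As in \cite{ZK}, one acuity level is eligible for the OZ. Unless stated
otherwise, a patient means a patient of this level. Let $\xi_i=1$ if the $i$-th
patient arrives by ambulance, and $\xi_i=0$ for a walk-in. No patient is waiting
initially, and finitely many events occur in any bounded time interval. We fix
$p,\theta\in(0,1)$ and make two assumptions:
\begin{itemize}
\item[(A1)] The $\xi_i$ are independent, with $\Pr(\xi_i=1)=p$.
\item[(A2)] The arrival and admission epochs, at every acuity level, are
independent of the $\xi_i$ and are unaffected by which eligible patient is
selected at each admission.
\end{itemize}
For example, consider a non-preemptive priority queue with any number of beds
and any exogenous arrival epochs. Suppose that the treatment times at the
eligible level are independent and identically distributed, and independent of
all other inputs. Assigning the $k$-th treatment time to the $k$-th admission
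gives (A2). This covers the model of \cite{ZK}, as well as periodic arrivals and
transient overload.

A bed offered to the eligible level is \emph{contested} if patients from both
sources are waiting. Under the \emph{share rule}, an independent coin $\eta_k$
with $\Pr(\eta_k=1)=\theta$ is tossed at the $k$-th admission. A contested bed
goes to an ambulance patient if $\eta_k=1$, and to a walk-in if $\eta_k=0$. An
uncontested bed goes to the source that is present. If $A$ ambulance patients
are waiting and the OZ has $M$ places, then $(A-M)^+$ of their ambulances are
ramped. Ramping at other acuity levels is the same in all the systems that we
compare, and is omitted.

We condition on the \emph{pattern}, by which we mean the finite sequence of
arrivals and admissions up to the time of observation. A patient who does not
wait contributes an arrival followed at once by an admission. Let $K$ be the
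number of admissions in the pattern, and $Q$ the number of patients waiting at
its end. Under FIFO, the number of ambulance patients among them is
\begin{equation}
B\equiv\xi_{K+1}+\dots+\xi_{K+Q}\,,\qquad \E B=pQ\,.
\end{equation}
Let $A$ be the corresponding number under the share rule. We call the size $M$
\emph{safe} if
\begin{equation}
\E(A-M)^+\le pQ\qquad\text{for every pattern.}
\label{Safe}
\end{equation}
The \emph{break-even size} $M^*=M^*(p,\theta)$ is the least safe
$M\in\{0,1,2,\dots\}$, or $\infty$ if there is none.

With a safe size, expected ramping is at most its benchmark value at every time.
The same is then true of the expected ambulance time lost over any period.
Conversely, suppose that a pattern violates (\ref{Safe}). Follow it with a long
pause, empty the queue, and repeat. This gives periodic traffic whose long-run
mean ramping exceeds the benchmark. Thus, a long-run criterion would lead to the
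same $M^*$.

\section{Ambulance Queue Length}
\label{Length}

Let $n_k$ be the number of patients waiting just after the $k$-th admission.
Then $k+n_k$ is the number of arrivals so far, and is non-decreasing in $k$. Let
$A_k$ and
\begin{equation}
B_k\equiv\xi_{k+1}+\dots+\xi_{k+n_k}
\end{equation}
be the numbers of ambulance patients then waiting under the share rule and under
FIFO, respectively. We set $n_0=A_0=B_0=0$. If $A_k^-$ denotes the number just
before the admission, then
\begin{equation}
A_k=\clip(V_k;0,n_k)\,,\qquad V_k\equiv A_k^--\eta_k\in[-1,n_k+1]\,,
\label{Clip}
\end{equation}
where $\clip(x;a,b)$ is the point of $[a,b]$ nearest to $x$. It follows that $A$
is non-decreasing in each $\xi_i$ and non-increasing in each $\eta_k$. Changing
one of these variables changes $A$ by at most one.

We define the \emph{lag} $Z_k\equiv A_k-B_k$, and put $d_k\equiv\xi_k-\eta_k$.
Arrivals leave the lag unchanged, so that $V_k=Z_{k-1}+d_k+B_k$ and
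\begin{equation}
Z_k=\clip(Z_{k-1}+d_k;\,-B_k,\,n_k-B_k)\,,\qquad A=B+Z\,,\quad Z\equiv Z_K\,.
\label{Lag}
\end{equation}
The ratio of the probabilities of $d_k=1$ and $d_k=-1$ is
\begin{equation}
\rho\equiv\frac{p(1-\theta)}{q\theta}=e^{-\gamma}\,.
\end{equation}

\begin{proposition}
\label{Geom}
Let $\theta>p$. For every pattern, $A$ is stochastically no larger than $B+G$,
where $G$ is independent of $B$ and $\Pr(G\ge j)=\rho^j$ for $j=0,1,\dots$. The
size $M$ is safe whenever
\begin{equation}
q\rho^{M+1}+p\rho\le pM(1-\rho)\,.
\label{Alg}
\end{equation}
\end{proposition}

\begin{proof}
Let $G_0=0$ and $G_k=(G_{k-1}+d_k)^+$. Since $-B_k\le0$, induction in
(\ref{Lag}) gives $Z_k\le G_k$. The variable $G_K$ depends only on the first $K$
pairs $(\xi_k,\eta_k)$, and so is independent of $B$. The chain $G_k$ is
monotone, starts at zero, and has the law of $G$ as its invariant law. This
proves the first claim.

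Inequality (\ref{Safe}) is trivial for $Q\le M$. For $Q>M$, we use
\[
(B+G-M)^+=B+(G-M)^+-\min\{B,(M-G)^+\}\,.
\]
Let $B'$ be the sum of the first $M+1$ terms of $B$. The minimum is at least
$B'(M-G)^+/(M+1)$, whence
\[
\E(A-M)^+-pQ\le\E(G-M)^+-p\,\E(M-G)^+
=\frac{q\rho^{M+1}+p\rho}{1-\rho}-pM\,.\qedhere
\]
\end{proof}

If $M\gamma\ge\max\{2,\ln(1/p)\}$, then the left side of (\ref{Alg}) is at most
$2p\rho$, while the right side is $p\rho M(e^\gamma-1)\ge2p\rho$. Therefore,
\begin{equation}
M^*\le1+\frac{\max\{2,\ln(1/p)\}}{\gamma}\qquad(\theta>p)\,.
\label{Upper}
\end{equation}

\section{Mean Queue Length}
\label{Mean}

Proposition~\ref{Geom} discards the upper boundary in (\ref{Lag}). It cannot
show that $M^*=0$, and (\ref{Upper}) can have the wrong order when $p$ is close
to $\half$. Both matters require us to use the two boundaries together.

\subsection{Equal Shares}

Let $h_k(a)\equiv\E[A\mid A_k=a]$ for $0\le a\le n_k$, and let $\beta_n$ be the
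binomial law with parameters $n$ and $p$. We write $\beta_n(h)$ for the mean of
$h$ under this law. Then $\beta_0(h_0)=\E A$ and $\beta_{n_K}(h_K)=pQ$.

If $A_{k-1}$ had law $\beta_{n_{k-1}}$, then $A_k^-$ would have law
$\beta_{n_k+1}$. Admitting a uniformly chosen patient would leave the law
$\beta_{n_k}$. When $A_k^-=a$, this choice selects an ambulance patient with
probability $a/(n_k+1)$, and it agrees with the share rule if the bed is
uncontested. Summing the differences
$\beta_{n_{k-1}}(h_{k-1})-\beta_{n_k}(h_k)$ yields
\begin{equation}
\E A-pQ=\sum_{k=1}^K\sum_{a=1}^{n_k}\beta_{n_k+1}(a)
\left(\frac{a}{n_k+1}-\theta\right)u_k(a)\,,\qquad
u_k(a)\equiv h_k(a)-h_k(a-1)\,.
\label{Telescope}
\end{equation}
The following inequality is proved in Appendix~\ref{AppRefl}.

\begin{lemma}
\label{Refl}
Let $p\le\theta=\half$. If $1\le a\le a'\le n_k$ and $a+a'=n_k+1$, then
\[
\beta_{n_k+1}(a')\,u_k(a')\le\beta_{n_k+1}(a)\,u_k(a)\,.
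\]
\end{lemma}

For $\theta=\half$, the brackets in (\ref{Telescope}) at $a$ and $a'$ are
opposite, and the one at $a$ is non-positive. Each inner sum is thus
non-positive. Since $\E A$ is non-increasing in $\theta$, we have proved the
following.

\begin{proposition}
\label{Half}
If $p\le\half\le\theta$, then $\E A\le pQ$ for every pattern.
\end{proposition}

\subsection{Proportional Shares}
\label{Interp}

We regard $Z$ as a function of independent coordinates, namely the pairs
$(\xi_i,\eta_i)$ for $i\le K$ and the single labels $\xi_i$ for $K<i\le K+Q$. Let
$Z_i^{ab}$, or $Z_i^a$, denote its value when coordinate $i$ is set to $(a,b)$,
or to $a$.

Changing a pair from $(0,0)$ to $(1,1)$, or a single label from $0$ to $1$,
leaves every $d_k$ unchanged and raises each $B_k$ by zero or one. By
(\ref{Lag}), it lowers each $Z_k$ by zero or one. The pairs do not affect $B$, so
the monotonicity of $A$ gives the remaining inequalities in
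\begin{equation}
Z_i^{10}\ge Z_i^{00}\ge Z_i^{11}\ge Z_i^{01}\ge Z_i^{10}-2\quad(i\le K)\,,\qquad
Z_i^0\ge Z_i^1\ge Z_i^0-1\quad(i>K)\,.
\label{Order}
\end{equation}

Let $P_1$ be the product law of the coordinates. For $0\le s\le1$, define a
product law $P_s$ by sampling from $P_1$ and then complementing each coordinate
independently with probability $(1-s)/2$. Both entries of a pair are complemented
together. Complementing all the coordinates interchanges the two sources and sends
$Z$ to $-Z$. Hence the polynomial $f(s)\equiv\E_sZ$ satisfies $f(0)=0$ and
$f(1)=\E A-pQ$.

Put $\delta\equiv\theta-p$ and $\varepsilon\equiv q-p$. The $P_s$-probabilities
of $(0,1)$ and $(1,0)$ have derivatives $\pm\delta/2$ with respect to $s$. Those
of $(0,0)$ and $(1,1)$ have derivatives $\pm(\varepsilon-\delta)/2$, and those of
the single labels $0$ and $1$ have derivatives $\pm\varepsilon/2$. By the product
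rule,
\begin{equation}
2f'(s)=-\delta I+(\varepsilon-\delta)J_1+\varepsilon J_2\,,
\label{Russo}
\end{equation}
where
\[
I\equiv\sum_{i\le K}\E_s[Z_i^{10}-Z_i^{01}]\,,\quad
J_1\equiv\sum_{i\le K}\E_s[Z_i^{00}-Z_i^{11}]\,,\quad
J_2\equiv\sum_{i>K}\E_s[Z_i^{0}-Z_i^{1}]\,.
\]
These sums are non-negative by (\ref{Order}). If $\delta\ge0\ge\varepsilon$, then
every term of (\ref{Russo}) is non-positive, which gives the next result.

\begin{proposition}
\label{Major}
If $\half\le p\le\theta$, then $\E A\le pQ$ for every pattern.
\end{proposition}

\subsection{Nearly Balanced Sources}

When $p<\theta<\half$, we have $0<\delta<\varepsilon/2$, and the terms of
(\ref{Russo}) compete. Roughly speaking, $I$ measures the time since the walk
(\ref{Clip}) last met a boundary, and $J\equiv J_1+J_2$ measures the distance
between the boundaries at that time. They are related as follows; the proof is in
Appendix~\ref{AppInf}.

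\begin{lemma}
\label{Infl}
There is an absolute constant $C_1\ge1$ such that, for
$\tfrac14\le p<\theta<\half$, every pattern, every $s\in[0,1]$ and every
$\kappa\in(0,1]$,
\[
J\le C_1\bigl[\,|f(s)|+(\delta+\kappa)I+1/\kappa\,\bigr]\,.
\]
\end{lemma}

\begin{proposition}
\label{Near}
Let $p<\theta<\half$ and $\varepsilon\le\varepsilon_0\equiv1/(2C_1)$. Then
$\E A\le pQ+2C_1^2\varepsilon^2/\delta$ for every pattern, and
$M^*\le1+8C_1^2\varepsilon^2/\delta$.
\end{proposition}

\begin{proof}
Since $\varepsilon\le\half$, we have $p\ge\tfrac14$. Take
$\kappa=\delta/(2C_1\varepsilon)$ in Lemma~\ref{Infl}, so that
$C_1\varepsilon(\delta+\kappa)\le\delta$. Then (\ref{Russo}) gives
\[
f'(s)\le\half(\varepsilon J-\delta I)\le\tfrac14|f(s)|+C_1^2\varepsilon^2/\delta\,.
\]
If $f(1)>0$, we integrate this inequality from the last zero of $f$ in $[0,1]$,
and obtain
$f(1)\le4(e^{1/4}-1)C_1^2\varepsilon^2/\delta\le2C_1^2\varepsilon^2/\delta$.

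Now let $M\ge8C_1^2\varepsilon^2/\delta$, so that $\E A\le p(Q+M)$. Again only
$Q>M$ matters. As $A\le Q$, we have $(A-M)^+\le A(1-M/Q)$, and hence
$\E(A-M)^+\le p(Q+M)(1-M/Q)\le pQ$.
\end{proof}

\section{Standing Queue}
\label{Standing}

All the lower bounds on $M^*$ come from one family of patterns. Let $n$ patients
arrive, and then let arrivals and admissions alternate, beginning with an arrival.
By (\ref{Clip}), $A_k$ is an aperiodic birth--death chain on $\{0,\dots,n\}$. It
converges in law to a variable $X_n$ with $\Pr(X_n=a)\propto\rho^a$. A safe size
must therefore satisfy
\begin{equation}
\E(X_n-M)^+\le pn\qquad\text{for all }n\,.
\label{Nec}
\end{equation}

\begin{proposition}
\label{Lower}
If $\theta<p$ or $\theta=p<\half$, then no size is safe. If $p<\theta<\half$,
then every safe size $M$ satisfies
\begin{equation}
M\ge1\,,\qquad M\ge\frac{\varepsilon^2}{5\gamma}\,,\qquad
\rho^{M+j}\le2p\,(1+M/j)^2\quad(j=1,2,\dots)\,.
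\label{Low}
\end{equation}
\end{proposition}

\begin{proof}
If $\theta<p$, then $\rho>1$ and $\E X_n=n-O(1)$. If $\theta=p<\half$, then
$\E X_n=n/2$. In either case, (\ref{Nec}) fails for large $n$.

Let $p<\theta<\half$. For $M=0$ and $n=1$, (\ref{Nec}) reads
$\rho/(1+\rho)\le p$, which is equivalent to $\theta\ge\half$. So $M\ge1$.

Next, $\E X_n=n/2$ at $\gamma=0$, and $d\,\E X_n/d\gamma=-\Var X_n\ge-n^2/4$. With
$n=\lfloor\varepsilon/\gamma\rfloor$, (\ref{Nec}) gives
\[
M\ge\E X_n-pn\ge\frac{\varepsilon n}{2}-\frac{\gamma n^2}{4}
\ge\frac{\varepsilon n}{4}\ge\frac{\varepsilon^2}{4\gamma}-\frac14\,.
\]
The second bound follows because $M+\tfrac14\le\tfrac54M$.

Finally, take $n=M+j$. Each value of $X_n$ has probability at least
$\rho^n/(n+1)$, so (\ref{Nec}) implies $\rho^nj(j+1)\le2pn(n+1)$. Since
$(n+1)/(j+1)\le n/j$, this gives the third bound.
\end{proof}

\section{Results}
\label{Results}

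\begin{theorem}
\label{Main}
Under assumptions (A1) and (A2), with $p,\theta\in(0,1)$, the break-even size of
the share rule, relative to FIFO with no OZ, is as follows.
\begin{itemize}
\item[(i)] If $\theta\ge\max(p,\half)$, then $M^*=0$.
\item[(ii)] If $\theta<p$ or $\theta=p<\half$, then $M^*=\infty$.
\item[(iii)] If $p<\theta<\half$, then, with $\Lambda$ as in (\ref{Lambda}) and an
absolute constant $C$,
\[
\max\{1,\Lambda/25\}\le M^*\le1+C\Lambda\,.
\]
In this region, $M^*/\Lambda\to1$ whenever $p\to0$ and $\Lambda\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) combines Propositions~\ref{Half} and~\ref{Major}. Part (ii) is contained
in Proposition~\ref{Lower}. For part (iii), note that
\[
\frac{\ln(q/p)}{\varepsilon}=\frac1\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}
\]
is increasing in $\varepsilon$, is at least $2$, and is less than $5$ when
$p\ge1/64$.

If $p\ge1/64$, the second bound in (\ref{Low}) gives $M^*\ge\Lambda/25$. If
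$p<1/64$, the third bound with $j=M^*$ gives
$2\gamma M^*\ge\ln(1/(8p))\ge\half\ln(1/p)$, so that $M^*\ge\Lambda/4$.

If $\varepsilon\le\varepsilon_0$, then $\gamma\le\delta/(pq)\le16\delta/3$ and
$\Lambda\ge2\varepsilon^2/\gamma$. The upper bound then follows from
Proposition~\ref{Near}. If $\varepsilon>\varepsilon_0$, then
$\ln(q/p)\ge2\varepsilon_0$ and $\ln(1/p)\le\ln(q/p)+\ln2$. In this case, it
follows from (\ref{Upper}).

As $p\to0$, we have $\Lambda\sim\ln(1/p)/\gamma$, and (\ref{Upper}) gives
$M^*\le1+(1+o(1))\Lambda$. For fixed $\alpha>0$, taking
$j=\lceil\alpha M^*\rceil$ in (\ref{Low}) gives
$(1+\alpha)M^*+1\ge(1-o(1))\Lambda$. The limit follows on letting
$\alpha\downarrow0$.
\end{proof}

The guarantees do not require staff to follow the share rule exactly. Fix an
integer $M_0\ge0$. Suppose that, whenever more than $M_0$ ambulance patients are
waiting, a contested bed goes to one of them with conditional probability at
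least $\theta$, given the past. Such a rule can be coupled to the coins so that
it selects an ambulance patient in these states whenever $\eta_k=1$. Its queue
$\tilde A$ then always satisfies $\tilde A\le A+M_0$. Indeed, suppose that
equality holds and that $A$ decreases at the next admission. Then $\tilde A>M_0$,
and either $\eta_k=1$ or neither system has a walk-in waiting, so $\tilde A$
decreases too. Every size $M\ge M_0+M^*$ is thus safe for this rule. In regime
(i), the share need only be honoured while an eligible ambulance is actually
ramped.

Table~\ref{Tab} applies the results to two patient mixes from \cite{ZK}. The
Victorian data quoted there give $p\approx0.11$, and the standard test case gives
$p=20/47\approx0.426$. The safe entries follow from (\ref{Alg}). The unsafe entry
$0.12$ follows from (\ref{Nec}) with $n=20$, where
$\E(X_{20}-6)^+\approx2.56>2.2$. The remaining claims follow from
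Proposition~\ref{Lower}. A 35\% share is more than twice what six places need for
the first mix, and is insufficient at every size for the second.

\begin{table}[ht]
\centering
\caption{Bed shares for two patient mixes}
\label{Tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Patient mix & $p$ & $M=6$ unsafe at & $M=6$ safe at & $M^*$ at $\theta=0.35$\\
\hline\hline
Victorian data & $0.11$ & $\theta=0.12$ & $\theta=0.145$ & $1$\\
Test case & $20/47$ & $\theta=20/47$ & $\theta=0.48$ & $\infty$\\
\hline
\end{tabular}
\end{table}

An unsafe size fails for some traffic, and may still help at a given load. For
$\theta<p$, however, failure already occurs in the steady-state Markovian model of
\cite{ZK}. That model has high, intermediate and low levels, with the intermediate
level eligible. Let $\rhi$ and $\rmed$ be the traffic intensities of the first two
levels, and let $\sigma\equiv\rhi+\rmed$. The following limit is proved in
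Appendix~\ref{AppMarkov}. It reflects the same concentration of the queue in one
class that is found in \cite{RR}.

\begin{proposition}
\label{Markov}
In the Markovian model with the share rule, fix $p$, $\rhi$ and $\theta\ne p$. Let
$\sigma\uparrow1$, with the total traffic intensity kept below one, and let
$(1-\sigma)M\to x\in[0,\infty)$. Then, in steady state,
\[
\frac{\E(A-M)^+}{p\,\E Q}\longrightarrow
\begin{cases}0&\text{if }\theta>p\,,\\ e^{-x}/p&\text{if }\theta<p\,.\end{cases}
\]
\end{proposition}

Thus, in a sufficiently crowded ED, an OZ of fixed size combined with a share below
$p$ multiplies the ramping of eligible patients by nearly $1/p$. This is the largest
possible factor, since $A\le Q$.

\section{Conclusions}
\label{Concl}

For source-independent traffic, the bed share that guarantees no harm from an OZ is
governed by the ambulance fraction $p$. We have identified exactly when the
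break-even size is zero and when it is infinite, and have found its order uniformly
over the remaining parameters. The constant $C$ in Theorem~\ref{Main} has not been
optimized, and (\ref{Alg}) is the more useful criterion in practice. For $\theta>p$,
Proposition~\ref{Geom} also converts any FIFO queue-length distribution, such as
that of \cite{ZK}, into a bound for the share rule.

A general exact formula for $M^*$ in regime (iii) remains open. The standing queue
is extremal up to a constant factor, but we have not shown that it is exactly
extremal. It would also be of interest to allow walk-ins to abandon, or the
ambulance fleet to be finite. In both cases, the pattern depends on the selections,
and a different argument is needed.

\appendix

\section{Reflection Inequality}
\label{AppRefl}

We prove Lemma~\ref{Refl}. Call a non-negative function $v$ on the even integers, or
on the odd integers, \emph{left-heavy} if $v(x)\le v(y)$ whenever $|y|\le x$. This
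property is clearly preserved by setting $v$ to zero outside an interval symmetric
about the origin.

It is also preserved by the map $v(x)\mapsto c_+v(x+1)+c_-v(x-1)$, provided that
$c_+\ge c_-\ge0$. If $-x<y\le x$, then $|y\pm1|\le x\pm1$ by parity, and we compare
the terms directly. If $y=-x<0$, we add the inequalities
\[
v(x+1)\le v(-x-1)\,,\qquad v(x-1)\le v(-x+1)\,,\qquad v(x+1)\le v(-x+1)
\]
with weights $c_-$, $c_-$ and $c_+-c_-$, respectively. The case $x=y=0$ is trivial.

Consider any point of the pattern, with $n$ patients waiting. Let $h(a)$ be the
expected final value of $A$ given that $a$ of them are ambulance patients. Put
$u(a)=h(a)-h(a-1)$ for $1\le a\le n$, and $u(a)=0$ otherwise. Define
\[
v(x)\equiv(p/q)^{x/2}u(a)\,,\qquad x=2a-n-1\,.
\]
At the end of the pattern, $v(x)=(p/q)^{x/2}$ for $|x|\le n-1$, and vanishes
elsewhere. This function is left-heavy because $p\le q$.

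We now work backwards, with a hat denoting the functions after the next event. Let
$1\le a\le n$, so that $|x|\le n-1$. If the event is an arrival, then
$u(a)=p\hat u(a+1)+q\hat u(a)$, which gives
\[
v(x)=\sqrt{pq}\,\bigl[\hat v(x+1)+\hat v(x-1)\bigr]\,.
\]
If it is an admission, then $u(a)=\half[\hat u(a)+\hat u(a-1)]$ by (\ref{Clip}),
which gives
\[
v(x)=\half\sqrt{q/p}\;\hat v(x+1)+\half\sqrt{p/q}\;\hat v(x-1)\,.
\]
By induction, $v$ is left-heavy at every point of the pattern. In particular,
$v(x)\le v(-x)$ for $x\ge0$. The lemma follows, since
\[
\beta_{n+1}(a)\,u(a)=\binom{n+1}{a}(pq)^{(n+1)/2}\,v(x)\,,
\]
and $a\mapsto n+1-a$ reverses the sign of $x$ and preserves the binomial coefficient.

\section{Influence Estimates}
\label{AppInf}

We prove Lemma~\ref{Infl}. All probabilities refer to the law $P_s$ of
Section~\ref{Interp}, and $C$ denotes an absolute constant whose value may change.
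Each possible value of a coordinate has probability at least $1/16$. Each $\xi_i$ and
each $\eta_k$ takes either value with probability at least $1/4$.

By (\ref{Clip}), two values $V$ and $V-1$ remain distinct after clipping at admission
$k$ exactly when $1\le V\le n_k$. Accordingly, define
\[
\tau_0\equiv\max\{1\le k\le K:V_k\notin[1,n_k]\}\,,\qquad
\tau_1\equiv\max\{1\le k\le K:V_k\notin[0,n_k-1]\}\,,
\]
with $\max\emptyset=0$. The symbol $\tau$ stands for either of these times.

\paragraph{Step 1: the time since $\tau$.}
Suppose that $k>\tau_0$ and $\eta_k=0$. Changing $\eta_k$ to $1$ lowers $V_k$ by one,
and the difference survives admission $k$ and all later ones. By (\ref{Order}),
$Z_k^{10}-Z_k^{01}\ge1$. Thus $\E\,\#\{k>\tau_0:\eta_k=0\}\le I$. Moreover,
\[
K-\tau_0\le8\,\#\{k>\tau_0:\eta_k=0\}
+\max_{0\le j\le K}\sum_{k=j+1}^K\bigl(1-8\cdot\mathbf 1\{\eta_k=0\}\bigr)\,.
\]
The last term is the maximum of a random walk with steps in $[-7,1]$ and drift at most
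$-1$, so its mean is at most $C$. The same argument applies to $\tau_1$, on changing
$\eta_k$ from $1$ to $0$. Hence,
\begin{equation}
\E(K-\tau)\le8I+C\,.
\label{Step1}
\end{equation}

\paragraph{Step 2: the coordinates that contribute to $J$.}
Fix $i$ and all the other coordinates. Let $\omega^0$ and $\omega^1$ be the
configurations in which coordinate $i$ equals $(0,0)$ and $(1,1)$, or $0$ and $1$ if
$i>K$. We saw in Section~\ref{Interp} that $Z_k(\omega^0)-Z_k(\omega^1)\in\{0,1\}$ for
every $k$. The two recursions (\ref{Lag}) differ only for $k$ in
\[
W_i\equiv\{1\le k\le K:k<i\le k+n_k\}\,,
\]
where $B_k(\omega^1)=B_k(\omega^0)+1$. Since $k+n_k$ is non-decreasing, $W_i$ is
either empty or an interval of integers ending at $\min(i-1,K)$.

Suppose that the final lags differ, and let $\ell\in W_i$ be the first admission at
which the lags differ. Then $V_\ell(\omega^1)=V_\ell(\omega^0)+1$, while the clipped
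values agree. So either $V_\ell(\omega^0)=-1$ or $V_\ell(\omega^1)=n_\ell+1$. It
follows that $\tau_0(\omega^0)\ge\ell$ or $\tau_1(\omega^1)\ge\ell$.

For $i\le k\le K$, the recursions coincide, so the lags must differ both before and
after admission $k$. This forces $V_k(\omega^0)=V_k(\omega^1)+1\in[1,n_k]$. Hence
$\tau_0(\omega^0)<i$ and $\tau_1(\omega^1)<i$, and one of these two times lies in
$W_i$. Averaging over the other coordinates, we find that the $i$-th term of $J$ is at
most $16[\Pr(\tau_0\in W_i)+\Pr(\tau_1\in W_i)]$. Each $k$ belongs to exactly $n_k$ of
the sets $W_i$. Therefore,
\begin{equation}
J\le16\,\E(n_{\tau_0}+n_{\tau_1})\,.
\label{Step2}
\end{equation}

\paragraph{Step 3: the queue length at $\tau$.}
Put $b_k\equiv\min(B_k,n_k-B_k)$ and $Y_k\equiv d_{k+1}+\dots+d_K$. We have
$A_\tau\in\{0,n_\tau\}$, so that $|Z_\tau|\ge b_\tau$. No clipping occurs after $\tau$,
so that $Z=Z_\tau+Y_\tau$. Thus,
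\begin{equation}
b_\tau\le|Z|+|Y_\tau|\,.
\label{bTau}
\end{equation}
To handle the random index, we introduce
\[
S_1\equiv\max_{0\le k\le K}\bigl[n_k-8b_k-\kappa(K-k)\bigr]^+\,,\qquad
S_2\equiv\max_{0\le k\le K}\bigl[\,|Y_k-\E Y_k|-\kappa(K-k)\bigr]\,.
\]

For $x>0$, the event $n_k-8b_k\ge x$ requires $n_k\ge x$ and $b_k\le n_k/8$. Both $B_k$
and $n_k-B_k$ are sums of $n_k$ independent indicators, with mean at least $n_k/4$. By
Hoeffding's inequality, the event has probability at most $2e^{-x/32}$. Consequently,
$\E S_1\le\sum_{j\ge0}64e^{-\kappa j/32}\le C/\kappa$.

Since $d_k\in[-1,1]$, Hoeffding's lemma gives
$\E e^{\lambda(d_k-\E d_k)}\le e^{\lambda^2/2}$. As $k$ decreases from $K$, each of the
sequences $\exp\{\pm2\kappa(Y_k-\E Y_k)-2\kappa^2(K-k)\}$ is therefore a non-negative
supermartingale starting at one. The maximal inequality yields
$\Pr(S_2\ge x)\le2e^{-2\kappa x}$, and so $\E S_2\le1/\kappa$.

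As $|\E d_k|=s\delta\le\delta$, these definitions give
\[
n_\tau\le8b_\tau+\kappa(K-\tau)+S_1\,,\qquad
|Y_\tau|\le(\delta+\kappa)(K-\tau)+S_2\,.
\]
Combining this with (\ref{Step1})--(\ref{bTau}), and using $\delta+\kappa\le2/\kappa$,
we obtain
\begin{equation}
J\le C\bigl[\,\E|Z|+(\delta+\kappa)I+1/\kappa\,\bigr]\,.
\label{Step3}
\end{equation}

\paragraph{Step 4: the variance of the lag.}
The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that a square-integrable
function of independent coordinates satisfies $\Var Z\le\sum_i\E\Var_iZ$. Here,
$\Var_i$ is the variance over coordinate $i$ with the others fixed. A variable confined
to an interval of length $R\le2$ has variance at most $R^2/4\le R$. By (\ref{Order}), it
follows that $\Var Z\le I+J$. Hence,
\[
\E|Z|\le|f(s)|+\sqrt I+\sqrt J\le|f(s)|+\kappa I+1/\kappa+\sqrt J\,.
\]
We insert this into (\ref{Step3}) and use $C\sqrt J\le\half J+\half C^2$. Since $J$ is
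finite and $1/\kappa\ge1$, this proves Lemma~\ref{Infl}.

\section{Markovian Model}
\label{AppMarkov}

We prove Proposition~\ref{Markov}. Let $H$ be the number of high-priority patients
waiting. The triple $(H,A,Q)$ vanishes whenever a bed is free. The ratio in the
proposition is thus unchanged if we condition on all beds being occupied, as we now do.

Observe the system only at such times, and scale time so that beds are released at rate
one. Then $(H,A,Q)$ is a Markov chain. High-priority patients, eligible ambulance
patients and eligible walk-ins arrive at rates $\rhi$, $p\rmed$ and $q\rmed$,
respectively. A release reduces $H$ if $H>0$, and otherwise is assigned by the share rule
if $Q>0$. Both $H$ and $H+Q$ are $M/M/1$ queue lengths, and so are geometric, with ratios
$\rhi$ and $\sigma$. Since $\E H$ is fixed and
$\E(H+Q-M)^+=\sigma^{M+1}/(1-\sigma)$, we have
\begin{equation}
(1-\sigma)\,\E Q\to1\,,\qquad(1-\sigma)\,\E(Q-M)^+\to e^{-x}\,.
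\label{HT}
\end{equation}

Let $\theta>p$, and put $L\equiv A+\theta H$. Whenever $L>0$, its drift is at most
\[
p\rmed+\theta\rhi-\theta\le-(\theta-p)\rmed\,.
\]
Its jumps have size at most one, and total rate at most two. The drift of $L^2$ is
therefore at most $2-2(\theta-p)\rmed L$. This drift has zero stationary mean, as all
moments of $H+Q$ are finite. Hence,
\[
\E A\le\E L\le\frac{1}{(\theta-p)\rmed}\,,
\]
which remains bounded, and the first limit follows from (\ref{HT}).

If $\theta<p$, interchanging the two sources gives $\E(Q-A)\le1/[(p-\theta)\rmed]$. Then
$\E(A-M)^+$ differs from $\E(Q-M)^+$ by a bounded amount, and (\ref{HT}) gives the second
limit.

\begin{thebibliography}{99}
\small
\bibitem{AJH} Almehdawe E, Jewkes B, He Q-M (2013) A Markovian queueing model for
ambulance offload delays. \emph{European J. Oper. Res.} 226:602--614.

\bibitem{BLM} Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration
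Inequalities} (Oxford University Press).

\bibitem{BKR} Burdzy K, Kang W, Ramanan K (2009) The Skorokhod problem in a
time-dependent interval. \emph{Stochastic Process. Appl.} 119:428--452.

\bibitem{Carter} Carter AJE, Gould JB, Vanberkel P, Jensen JL, Cook J, Carrigan S,
Wheatley MR, Travers AH (2015) Offload zones to mitigate emergency medical services
(EMS) offload delay in the emergency department: a process map and hazard analysis.
\emph{Canadian J. Emergency Medicine} 17:670--678.

\bibitem{FI} Fayolle G, Iasnogorodski R (1979) Two coupled processors: the reduction
to a Riemann--Hilbert problem. \emph{Z. Wahrsch. Verw. Gebiete} 47:325--351.

\bibitem{GP} Guillemin F, Pinchon D (2004) Analysis of generalized processor-sharing
systems with two classes of customers and exponential services. \emph{J. Appl.
Probab.} 41:832--858.

\bibitem{JTK} Jiang Y, Tham C-K, Ko C-C (2002) A probabilistic priority scheduling
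discipline for multi-service networks. \emph{Computer Communications} 25:1243--1254.

\bibitem{Laan} Laan CM, Vanberkel PT, Boucherie RJ, Carter AJE (2016) Offload zone
patient selection criteria to reduce ambulance offload delay. \emph{Oper. Res. Health
Care} 11:13--19.

\bibitem{Li} Li M, Vanberkel P, Carter AJE (2019) A review on ambulance offload delay
literature. \emph{Health Care Management Sci.} 22:658--675.

\bibitem{Lindley} Lindley DV (1952) The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.} 48:277--289.

\bibitem{PG} Parekh AK, Gallager RG (1993) A generalized processor sharing approach to
flow control in integrated services networks: the single-node case. \emph{IEEE/ACM
Trans. Networking} 1:344--357.

\bibitem{RR} Ramanan K, Reiman MI (2008) The heavy traffic limit of an unbalanced
generalized processor sharing model. \emph{Ann. Appl. Probab.} 18:22--58.

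\bibitem{Russo} Russo L (1981) On the critical percolation probabilities. \emph{Z.
Wahrsch. Verw. Gebiete} 56:229--237.

\bibitem{ZK} Zuk J, Kirszenblat D (2024) A queueing model for the ambulance ramping
problem with an offload zone. arXiv:2401.17316.
\end{thebibliography}

\end{document}
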